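# Exponentially many local maxima in bin-marginal Gaussian clustering on fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bin-marginal clustering fits a diagonal Gaussian mixture to one histogram per axis by maximizing a composite likelihood. Its consistency guarantee concerns the global maximum. We show that this guarantee cannot be extended to local maxima. Consider any two-component mixture whose components differ on each of the $D$ axes, with arbitrary separation, variances and proportions. Then the limiting criterion (infinite sample, no binning) has at least $2^{D-1}$ local maxima up to relabelling. If the proportions are unequal, only one of them is global. For large samples and all sufficiently fine grids, these maxima persist and trap the EM-like algorithm of the method. The cause is that two fitted univariate components cannot continuously exchange places while the fit remains better than the best single Gaussian. For any number of true components with unit variances, we also obtain exponentially many maxima in two regimes: identical, heavily overlapping margins with distinct proportions, and well separated margins. In the second regime, under mild conditions, a start drawn independently on each axis succeeds with probability exponentially small in $D$.

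**Keywords:** Gaussian mixture models, Binned data, Composite likelihood, Local maxima, EM algorithm, Imbalanced clustering

## 1 Introduction

When a dataset is too large for memory, subsampling it may erase its smallest clusters. Antonazzo, Biernacki and Keribin (2023) propose instead to keep one histogram for each of the $D$ variables. They fit a diagonal Gaussian mixture by maximizing the sum of the $D$ binned log-likelihoods, with an algorithm called CL-EM. Their Proposition 3 states that, for generic parameters and enough cut points, the asymptotic criterion has a unique global maximum up to relabelling. Since CL-EM is an ascent method, its behaviour also depends on the local maxima, which their conclusion lists as an open question.

For the ordinary mixture likelihood, this question has been much studied. Population EM converges globally for two balanced components with known covariance (Xu et al. 2016; Daskalakis et al. 2017). With three or more components, Jin et al. (2016) construct well separated configurations having bad local maxima, and Chen et al. (2020) describe the structure of such maxima. The closest work to ours is Xu et al. (2018). In a symmetric two-component location model, they find a wrong limit of EM when the proportions are known, unequal and close enough to one half. They also show that it disappears when the proportions are estimated. Further positive results for univariate mixtures with free proportions appear in the preprint arXiv:2612.34252.

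One could therefore hope that the bin-marginal criterion, which estimates the proportions, is free of spurious maxima for some two-cluster problems, such as very imbalanced or overlapping ones. Our main result, Proposition 4, rules this out on fine grids. For **every** two-component mixture whose components differ on each axis, there are at least $2^{D-1}$ local maxima up to relabelling. Unlike the constructions above, it needs no condition on the separation or on the proportions. The proof uses the fact that the fitted variances are free, as they are in CL-EM.

The argument also gives a result on the classical univariate model, which to our knowledge is new. With known unequal proportions and unknown means and variances, the population likelihood of two distinct Gaussians always has a non-global local maximum.

Section 2 sets the notation and links the limiting criterion to binned samples. Section 3 treats two components. Section 4 treats any number of components in two opposite regimes, and Section 5 discusses the scope of the results. All proofs are in Appendix A.

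## 2 Bin-marginal composite likelihood

### 2.1 Model and criteria

Let $\phi_\theta$ be the Gaussian density with parameter $\theta=(\mu,\sigma^2)$, where $\sigma^2>0$. A diagonal mixture of $K\ge2$ components has parameter $\psi=(\pi,(\theta_{kd})_{k\le K,d\le D})$, with positive proportions $\pi=(\pi_1,\dots,\pi_K)$. Its margin on axis $d$ has parameter $\psi_d=(\pi,\theta_{1d},\dots,\theta_{Kd})$ and density
$$p_{\psi_d}=\sum_{k=1}^K\pi_k\phi_{\theta_{kd}}.$$
The data are $n$ independent observations with true parameter $\psi^*$, and $f_d=p_{\psi_d^*}$. A *relabelling* permutes the components in the same way on all axes.

A grid divides each axis into finitely many intervals $\mathcal B_{db}$, with counts $m_{db}$. The bin-marginal composite log-likelihood and the *limiting criterion* are
$$\tilde\ell(\psi)=\sum_{d,b}m_{db}\log\int_{\mathcal B_{db}}p_{\psi_d},
\qquad
F(\psi)=\sum_{d}\int f_d\log p_{\psi_d}.$$
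We call a grid *$h$-fine* if every bin meeting $[-1/h,1/h]$ has length at most $h$.

On each axis, CL-EM computes the posterior mass, mean and variance of each component. The new proportions are the averages of the posterior masses over the axes. Algorithm 1 of Antonazzo et al. (2023) centres the variance at the previous mean, whereas the exact M-step centres it at the new one. Our results hold for both versions.

### 2.2 Traps

A compact set $\mathcal T$ of parameters is a *trap* if
$$\max_{\partial\mathcal T}F<\max_{\mathcal T}F .$$
A trap contains a local maximum of $F$ with positive proportions and variances. The next result allows us to work with $F$ from now on.

**Proposition 1 (Persistence of traps).** *Let $\mathcal T$ be a trap. There exist $h>0$ and a nonempty open set $O\subset\mathcal T$ such that, almost surely, for all large $n$ and simultaneously for all $h$-fine grids:*

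1. *$\tilde\ell$ has a local maximum in the interior of $\mathcal T$;*
2. *CL-EM started in $O$ never leaves $\mathcal T$.*

## 3 Mixtures of two components

### 3.1 Orientation of a univariate fit

Fix one axis, with true density $f=\pi_1^*\phi_1^*+\pi_2^*\phi_2^*$, where $\phi_1^*$ and $\phi_2^*$ are distinct Gaussians. Write $\xi=(\pi,\theta_1,\theta_2)$ for a fitted parameter, $\bar\xi$ for the same parameter with the labels exchanged, and $\xi^*$ for the true one.

Let $g$ be the Gaussian with the mean and variance of $f$. It is the best fit by a single Gaussian. Define
$$H(\xi)=\int f\log\frac{p_\xi}{g},\qquad U=\{\xi:H(\xi)>0\}.$$

**Proposition 2 (Exchange barrier).** *For every $\xi$, every continuous path from $\xi$ to $\bar\xi$ contains a point where $H\le0$.*

The proportions may vary along the path. Thus the two components of a fit in $U$ can be told apart in a continuous way.

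**Proposition 3 (Orientation).** *There is a locally constant map $o:U\to\{-1,+1\}$ with $o(\bar\xi)=-o(\xi)$ and $o(\xi^*)=+1$. For every $\pi$, both orientations occur among the points of $U$ with proportions $\pi$.*

*If $\phi_1^*$ and $\phi_2^*$ have the same variance, one can take*
$$o(\xi)=\operatorname{sign}\int\tau_2\,(\phi_2^*-\phi_1^*),\qquad \tau_k=\pi_k\phi_{\theta_k}/p_\xi. \tag{1}$$

In the case (1), a negative orientation means that the axis votes for the wrong cluster. The fitted posterior probability of label 2 is then larger, on average, in cluster 1 than in cluster 2.

### 3.2 Local maxima of the composite likelihood

The axes interact only through $\pi$, and every value of $\pi$ admits both orientations. We can therefore choose the orientation separately on each axis. Let $U_d$ and $o_d$ be the objects above for axis $d$. For $s\in\{-1,+1\}^D$, set
$$\Omega_s=\{\psi:\ \psi_d\in U_d\text{ and }o_d(\psi_d)=s_d\text{ for all }d\}.$$

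**Proposition 4 (Two components, any separation).** *Let $K=2$, and suppose that $\theta_{1d}^*\neq\theta_{2d}^*$ for all $d$. Then each of the $2^D$ disjoint open sets $\Omega_s$ contains a trap. Hence $F$ has at least $2^{D-1}$ local maxima up to relabelling. Almost surely, so does $\tilde\ell$ for all large $n$ and all sufficiently fine grids.*

*If $\pi_1^*\ne\pi_2^*$ and $s$ is not constant, then $\Omega_s$ contains no global maximum of $F$. In particular it contains no relabelling of $\psi^*$.*

For $D\ge2$ and unequal proportions, CL-EM therefore has a fixed open set of starting points from which it stays away from the truth, however much the sample grows and the grid is refined.

The hypotheses cover all two-component parameters to which Proposition 3 of Antonazzo et al. (2023) applies. They also cover all fifteen of their simulation scenarios. In each of these $D=3$, so $F$ has at least three spurious maxima besides the true one.

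**Corollary (Known proportions).** *Let $f$ be any mixture of two distinct univariate Gaussians with $\pi_1^*\ne\pi_2^*$. Then*
$$(\theta_1,\theta_2)\mapsto\int f\log(\pi_1^*\phi_{\theta_1}+\pi_2^*\phi_{\theta_2})$$
*has a local maximum which is not global.*

## 4 Mixtures of any number of components

In this section all true variances equal one. The fitted variances remain free.

### 4.1 Overlapping margins

Clusters can overlap heavily on every axis and still be far apart in $\mathbb R^D$ when $D$ is large. In this regime a parity argument produces spurious maxima.

**Proposition 5 (Overlapping margins).** *Fix pairwise distinct proportions $\pi_k^*$ and pairwise distinct reals $a_k^*$. Let $\theta_{kd}^*=(\varepsilon a_k^*,1)$ for all $d$. For every sufficiently small $\varepsilon>0$ there is $c>0$ such that, for all $D$, there are at least $2^{\lfloor cD\rfloor}$ traps. They are pairwise disjoint, even after relabelling, and only one contains a global maximum of $F$.*

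### 4.2 Separated margins and random starts

For a permutation $\lambda$ of $\{1,\dots,K\}$, let $\mathcal R_{d,\lambda}$ be the box of parameters of axis $d$ defined by
$$|\mu_{kd}-\mu^*_{\lambda(k)d}|\le\tfrac12,\qquad \tfrac12\le\sigma_{kd}^2\le2\qquad(k=1,\dots,K).$$

**Proposition 6 (Separated margins).** *There is an absolute constant $C_0$ with the following property. Let $0<\rho\le1$ and $\pi_{\min}=\min_k\pi_k^*$. Suppose that the true variances equal one, and that on each axis the true means are at mutual distances at least $\Delta$, where*
$$\Delta^2\ge C_0\log\frac1{\rho\pi_{\min}}.$$

1. *There are $(K!)^D$ disjoint traps. Hence $F$ has at least $(K!)^{D-1}$ local maxima up to relabelling.*
2. *Almost surely, for all large $n$ and all sufficiently fine grids, the following holds. Start CL-EM with all proportions at least $\rho$. Initialize the axes independently, giving each box $\mathcal R_{d,\lambda}$ probability at least $\rho$. Then, with probability at least $1-2e^{-\rho D/8}$, no relabelling of any iterate has all its means within $1/2$ of the true ones.*

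As an example, start from equal proportions. Draw the means uniformly on a fixed interval of length $O(\Delta)$ containing the true means, and the variances uniformly below the marginal variance. This is the scheme of Antonazzo et al. (2023) with the range and the initial proportions held fixed. For fixed $K$ one can take $\rho$ of order $\Delta^{-3K}$, so the condition holds for all large $\Delta$. The expected number of restarts needed is then exponential in $D$.

## 5 Conclusion

For two clusters that differ on every axis, the marginal composite likelihood always has exponentially many local maxima. More data, finer grids and better separation do not remove them. For $D\ge2$, a convergence theorem for CL-EM covering fine grids must therefore restrict the starting point.

These results concern local ascent. They do not contradict the consistency of the global maximizer, and they do not show that it is hard to compute. They suggest adding moves which exchange labels on a single axis.

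Three questions remain open. The required fineness depends on the true parameter and is not explicit, so we make no claim about a prescribed coarse grid. We do not know whether the bound $2^{D-1}$ is attained. Finally, Section 4 leaves open the intermediate separations for $K\ge3$, and it bounds the success probability of random starts only for separated margins.

## A Appendix

### Preliminary results

We use two published facts. Finite Gaussian mixtures are identifiable (Teicher 1963). A nonzero linear combination of $m$ univariate Gaussian densities has at most $2(m-1)$ real zeros (Valiant 2012, Proposition 11.5).

The first result below is the key inequality.

**Proposition A.1.** *Let $g$, $\phi$, $\phi'$ be the densities of $N(0,1)$, $N(\mu,1+b)$, $N(\nu,1+c)$. If*
$$J:=2\mu\nu+(b+\mu^2)(c+\nu^2)\le0,$$
*then $\int\phi\phi'/g\le1$.*

*Proof* Suppose that $bc\ge1$. Since $b,c>-1$, both are positive. Then $J\ge(1+\mu\nu)^2+b\nu^2+c\mu^2>0$, a contradiction. So $bc<1$.

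Whenever $bc<1$, completing the square gives the standard formula
$$2\log\int\frac{\phi\phi'}g=-\log(1-bc)+\frac{2\mu\nu+b\nu^2+c\mu^2}{1-bc}. \tag{2}$$
As $-\log(1-bc)\le bc/(1-bc)$, the right side is at most $(J-\mu^2\nu^2)/(1-bc)\le0$. □

**Proposition A.2.** *In the setting of Section 3.1, the set $\{H\ge\delta\}$ is compact for every $\delta>0$.*

*Proof* The function $H$ is continuous by dominated convergence. Consider a sequence $\xi^j$ leaving every compact set. Pass to a subsequence along which all proportions, means and variances converge in $[-\infty,\infty]$.

Each weighted component then converges almost everywhere, either to a multiple of a Gaussian density or to zero. At least one converges to zero. Hence $p_{\xi^j}\to c\phi$ almost everywhere, with $\phi$ Gaussian and $0\le c\le1$.

The positive parts of $\log p_{\xi^j}$ are uniformly integrable under $f$, because $\int fp_{\xi^j}\le\sup f$. Applying Fatou's lemma to the negative parts gives
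$$\limsup_jH(\xi^j)\le\int f\log(c\phi/g)\le0. \qquad\square$$

We also need an expansion near the standard Gaussian density $g$. Expansions of this kind relate likelihood to moment matching (Katsevich and Bandeira 2020) and to the splitting of a component (Fukumizu et al. 2002).

For $y=(a_k,b_k)_{k\le K}\in\mathbb R^{2K}$, define polynomials $P_j$ by
$$\sum_k\pi_ke^{a_ku+b_ku^2/2}=\sum_{j\ge0}P_j(\pi,y)\frac{u^j}{j!}.$$
Let $p^\varepsilon_{\pi,y}$ be the mixture with proportions $\pi_k$, means $\varepsilon a_k$ and variances $1+\varepsilon^2b_k$, assumed positive. Let $\mathrm{He}_j$ be the Hermite polynomials, with generating function $e^{ux-u^2/2}$. Then
$$\int\mathrm{He}_j\,p^\varepsilon_{\pi,y}=\varepsilon^jP_j(\pi,y),
\qquad
p^\varepsilon_{\pi,y}(x)\sim g(x)\sum_{j\ge0}\varepsilon^jP_j(\pi,y)\frac{\mathrm{He}_j(x)}{j!}, \tag{3}$$
where the second relation gives the Taylor series at $\varepsilon=0$. The first relation follows by integrating the generating function. The second follows from $\partial_{\sigma^2}\phi_\theta=\frac12\partial_\mu^2\phi_\theta$ and from $\partial_\mu^j\phi_\theta=\mathrm{He}_j\,g$ at $\theta=(0,1)$.

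**Proposition A.3.** *Fix an axis with true density $f$, a compact set of univariate parameters $\xi$, and $\eta>0$. There is $h>0$ such that, almost surely, for all large $n$, all $h$-fine grids and all these $\xi$:*

1. *$\sum_b\frac{m_b}n\log\big(\int_{\mathcal B_b}p_\xi\big/\int_{\mathcal B_b}f\big)$ is within $\eta$ of $\int f\log(p_\xi/f)$;*
2. *for $i=0,1,2$ and all $k$, the E-step statistic $\sum_b\frac{m_b}n\int_{\mathcal B_b}x^i\tau_kp_\xi\big/\int_{\mathcal B_b}p_\xi$ is within $\eta$ of $\int x^i\tau_kf$.*

*Proof* Let $p$ be $f$ or one of the $p_\xi$. Let $\mathcal B$ be an interval containing a point $x$, and put $l=\min(1,|\mathcal B|)$. With uniform constants $c,C>0$,
$$l\,e^{-C(1+x^2)}\le\int_{\mathcal B}p\le\int_{\mathcal B}e^{cz^2}p(z)\,dz\le Cl .$$
The lower bound holds because $\mathcal B$ contains an interval of length $l$ within distance one of $x$.

Consequently the logarithm in 1, evaluated at the bin of $x$, is bounded in absolute value by $C'(1+x^2)$. By Jensen's inequality, the same holds for the ratio in 2. The unbinned counterparts $\log(p_\xi/f)(x)$ and $x^i\tau_k(x)$ obey the same bound.

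On any interval $[-T,T]$, the binned and unbinned functions are uniformly close for small $h$, by uniform continuity. Outside it, their contribution to a sample average is controlled by the sample average of $(1+x^2)\mathbf 1_{|x|>T}$. Choose $T$ large, and then $h$ small. The uniform law of large numbers, applied to the unbinned functions, completes the proof. □

### Proofs of main text propositions

**Proposition 1.** Let $M=\max_{\mathcal T}F$ and $\eta=M-\max_{\partial\mathcal T}F>0$. Let $O$ be the set of interior points of $\mathcal T$ where $F>M-\eta/3$.

By Proposition A.3 we may assume that, up to an additive constant, $\tilde\ell/n$ is within $\eta/3$ of $F$ on $\mathcal T$. Then every value of $\tilde\ell$ on $O$ exceeds every value on $\partial\mathcal T$. This proves the first claim.

Let $Q(\cdot,\psi)$ be the expected complete composite log-likelihood. It satisfies the EM inequality (Gao and Song 2011)
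$$\tilde\ell(\psi')-\tilde\ell(\psi)\ge Q(\psi',\psi)-Q(\psi,\psi).$$
Neither version of the update decreases $Q(\cdot,\psi)$. Indeed, the version using the previous mean maximizes first over the variances and then over the means.

Moreover, $Q(\cdot,\psi)$ is concave in the coordinates $(\pi_k,\mu_{kd}/\sigma_{kd}^2,1/\sigma_{kd}^2)$. Hence $\tilde\ell\ge\tilde\ell(\psi)$ on the whole segment from $\psi$ to the next iterate, in these coordinates. If the algorithm starts in $O$, the polygonal path through its iterates therefore never meets $\partial\mathcal T$. □

**Proposition 2.** We look for a point $\xi$ of the path and a Gaussian $g'$ such that $\int fp_\xi/g'\le1$. This is enough, by the Jensen bound underlying the gradient function of Lindsay (1983):
$$H(\xi)\le\int f\log\frac{p_\xi}{g'}\le\log\int\frac{fp_\xi}{g'}. \tag{4}$$

*Step 1: a family of candidates.* For $t\in[0,1]$, let $g_t$ be the Gaussian with the mean and variance of $(1-t)\phi_1^*+t\phi_2^*$. Let $z_t(x)$ be $x$ standardized by this mean and variance. For a Gaussian density $\phi$, put
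$$v_t(\phi)=\Big(\sqrt2\int z_t\,\phi,\ \int(z_t^2-1)\,\phi\Big)\in\mathbb R^2 .$$
After an affine change of variable, Proposition A.1 reads
$$\langle v_t(\phi),v_t(\phi')\rangle\le0\quad\Longrightarrow\quad\int\phi\phi'/g_t\le1. \tag{5}$$

By construction, $(1-t)v_t(\phi_1^*)+t\,v_t(\phi_2^*)=0$. With $\delta_t=v_t(\phi_2^*)-v_t(\phi_1^*)$, this gives
$$v_t(\phi_1^*)=-t\,\delta_t,\qquad v_t(\phi_2^*)=(1-t)\,\delta_t .$$
Set $e(t,\theta)=\langle\delta_t,v_t(\phi_\theta)\rangle$, which is continuous. Let $[x]$ denote the point of $[0,1]$ nearest to $x$. Call $t$ *admissible* for $\theta$ if
$$t=[\,t+e(t,\theta)\,].$$
This means that $e=0$, or that $t=0$ and $e\le0$, or that $t=1$ and $e\ge0$. In every case, $-te\le0$ and $(1-t)e\le0$. So (5) gives $\int\phi_j^*\phi_\theta/g_t\le1$ for $j=1,2$, and hence $\int f\phi_\theta/g_t\le1$.

It remains to find a point of the path at which the same $t$ is admissible for both components.

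*Step 2: a common candidate.* We use a planar argument of Borsuk–Ulam type. Let $\theta_1(r),\theta_2(r)$, for $0\le r\le1$, be the components along the path. Then $\theta_1(1)=\theta_2(0)$ and $\theta_2(1)=\theta_1(0)$. On the rectangle $(t,r)\in[-1,2]\times[0,1]$, define
$$E_k(t,r)=\big[\,[t]+e([t],\theta_k(r))\,\big]-t,\qquad Z=(E_1+E_2)+\mathrm i\,(E_1-E_2).$$
At a zero of $Z$, the number $t$ lies in $[0,1]$ and is admissible for both components. Furthermore,
$$\operatorname{Re}Z(-1,r)>0,\qquad\operatorname{Re}Z(2,r)<0,\qquad Z(t,1)=\overline{Z(t,0)} .$$

Suppose that $Z$ has no zero. It then has a continuous argument $\vartheta$ on the rectangle. We choose $\vartheta$ equal to the principal argument on the edge $t=-1$. The functions $\vartheta(t,1)$ and $-\vartheta(t,0)$ are continuous arguments of $Z(t,1)$ which agree at $t=-1$. So they agree for all $t$.

In particular, $\vartheta(2,1)=-\vartheta(2,0)$. Hence $\vartheta(2,r)=0$ for some $r$, which contradicts $\operatorname{Re}Z(2,r)<0$.

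So $Z$ has a zero $(t,r)$. At the corresponding point of the path, (4) with $g'=g_t$ gives $H\le0$. □

**Proposition 3.** The set $U$ is open, so its connected components are open and path-connected. By Proposition 2, the exchange of labels maps each of them to a different one. They therefore come in pairs, and we give opposite signs to the two members of each pair. Since $f$ is not Gaussian, $\xi^*\in U$, and we can arrange that $o(\xi^*)=+1$.

*Both orientations occur.* It suffices to find a connected subset of $U$ on which $\pi$ takes every value. Its image under the exchange has the same property and the opposite orientation.

Standardize $f$ to mean 0 and variance 1. Given $\pi$, let
$$B_1=-\sqrt{\pi_2/\pi_1},\qquad B_2=\sqrt{\pi_1/\pi_2},\qquad\gamma=\sum_k\pi_kB_k^3 .$$
Under $\pi$, the first four moments of $B$ are $0$, $1$, $\gamma$ and $1+\gamma^2$. In (3), take $a_k=aB_k$ and $b_k=\beta B_k-a^2B_k^2$. Then
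$$P_1=P_2=0,\qquad P_3=3a\beta-2a^3\gamma,\qquad P_4=3\beta^2-2a^4(1+\gamma^2).$$

The density $f$ itself has this form, with $\varepsilon=1$, $\pi=\pi^*$ and $(a,\beta)\ne(0,0)$. Its coefficients $P_3^*$ and $P_4^*$ are not both zero. Indeed, if $a=0$ then $P_4^*=3\beta^2>0$. If $a\neq0$ and $P_3^*=0$, then $P_4^*=-2a^4(1+\gamma^2/3)<0$.

Each derivative of $\log p^\varepsilon_{\pi,y}(x)$ in $\varepsilon$ is bounded by a polynomial in $|x|$, locally uniformly in the parameters. We may therefore integrate its Taylor expansion against $f$. By (3),
$$H=\frac{\varepsilon^3}6P_3P_3^*+\frac{\varepsilon^4}{24}P_4P_4^*+O(\varepsilon^5),$$
locally uniformly in $(\pi,a,\beta)$. Choose the fitted $(a,\beta)$ as follows:

- if $P_3^*\neq0$, take $(1,(2\gamma+P_3^*)/3)$;
- if $P_3^*=0$ and $P_4^*>0$, take $(0,1)$;
- if $P_3^*=0$ and $P_4^*<0$, take $(1,0)$.

The choice is continuous in $\pi$, and the leading coefficient is positive. So for every compact interval $I\subset(0,1)$ of values of $\pi_2$, some rectangle $I\times(0,\varepsilon_I)$ is mapped continuously into $U$. The union of these images, over intervals increasing to $(0,1)$, is the required connected set.

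*Equal variances.* After standardization, $\phi_j^*$ is $N(\mu_j,1-a^2)$, with $\sum_j\pi_j^*\mu_j=0$ and $\sum_j\pi_j^*\mu_j^2=a^2<1$. Put $A_{jk}=\int\phi_j^*\phi_{\theta_k}/g$. If $\theta_k=(\nu,1+c)$, then $1+a^2c>0$, and (2) gives
$$2\sum_j\pi_j^*\log A_{jk}=-\log(1+a^2c)+\frac{a^2c-a^2\nu^2}{1+a^2c}\le0 .$$

Suppose that the integral in (1) vanishes. Then $q_k=\int\tau_k\phi_j^*$ does not depend on $j$. Write
$$\log\frac{p_\xi}g=\sum_k\tau_k\log\frac{\pi_k\phi_{\theta_k}}{\tau_k\,g},$$
and apply Jensen's inequality under each density $\tau_k\phi_j^*/q_k$. We obtain
$$H(\xi)\le\sum_kq_k\log\frac{\pi_k}{q_k}+\sum_kq_k\sum_j\pi_j^*\log A_{jk}\le0 .$$
So the integral in (1) is nonzero on $U$. It is continuous, and it changes sign under the exchange of labels. It is positive at $\xi^*$, where $\tau_2-\pi_2^*$ has the sign of $\phi_2^*-\phi_1^*$. □

**Proposition 4.** Up to a constant, $F(\psi)=\sum_dH_d(\psi_d)$. By Proposition 3, $\Omega_s$ is open and nonempty. Let $M_s$ be the supremum of $\sum_dH_d$ over $\Omega_s$, which is positive and finite. We show that every maximizing sequence $\psi^j$ has a limit point in $\Omega_s$.

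Along a subsequence, one fixed axis satisfies $H_d\ge M_s/(2D)$. By Proposition A.2, we may assume that the proportions $\pi^j$ converge to positive proportions $\pi^\circ$.

Now fix any axis $d$. By Proposition 3, there is a point $\xi^\circ=(\pi^\circ,\theta_1^\circ,\theta_2^\circ)\in U_d$ with orientation $s_d$. Replace the components of $\psi^j$ on this axis by $\theta_1^\circ,\theta_2^\circ$. For large $j$ the new parameter is still in $\Omega_s$, so its value is at most $M_s$. It follows that
$$\liminf_jH_d(\psi_d^j)\ge H_d(\xi^\circ)>0 .$$
This holds for every $d$. By Proposition A.2, a further subsequence converges to a parameter whose margins lie in the sets $U_d$. The orientations are locally constant, so the limit lies in $\Omega_s$.

The maximizers of $F$ in $\Omega_s$ thus form a nonempty compact set. Any compact neighbourhood of this set inside $\Omega_s$ is a trap. Relabelling maps $\Omega_s$ onto $\Omega_{-s}$, which gives the count $2^{D-1}$. Proposition 1, applied to these finitely many traps, transfers the count to $\tilde\ell$.

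Finally, $\psi$ is a global maximizer of $F$ exactly when $p_{\psi_d}=f_d$ for all $d$. By identifiability, each $\psi_d$ then equals $\psi_d^*$ or its exchange. If $\pi_1^*\neq\pi_2^*$, the common vector $\pi$ forces the same alternative on every axis. So the orientation vector of a global maximizer is constant. □

**Corollary.** For small $\delta>0$, the set $\{H\ge\delta,\ o=-1,\ \pi=\pi^*\}$ is nonempty by Proposition 3 and compact by Proposition A.2. A maximizer of $H$ on this set is a local maximum in $(\theta_1,\theta_2)$. It is not global, since the only global maximizer with proportions $\pi^*$ is $\xi^*$, which has orientation $+1$. □

**Proposition 5.** Write $P=(P_1,\dots,P_{2K})$ and $y^*=(a_k^*,0)_{k\le K}$.

*Step 1: a second solution of the moment equations.* We first check that $P(\pi,y)=0$ implies $y=0$; see also Zhang and Zhang (2026, Proposition B.12). For small $\varepsilon$, (3) shows that $p^\varepsilon_{\pi,y}-g$ is orthogonal to all polynomials of degree at most $2K$. If it were nonzero, it would change sign at most $2K$ times. A polynomial with the same sign changes would then contradict the orthogonality. So $p^\varepsilon_{\pi,y}=g$, and identifiability gives $y=0$.

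Replacing $(a_k,b_k)$ by $(ta_k,t^2b_k)$ multiplies $P_j$ by $t^j$. Hence the maps $P(\pi,\cdot):\mathbb R^{2K}\to\mathbb R^{2K}$ are proper, uniformly over compact sets of positive proportions. Their degree modulo 2 is therefore independent of $\pi$.

For equal proportions this degree is zero. Indeed, exchanging two components preserves each fibre. It has no fixed point in a regular fibre, because the Jacobian has repeated columns where two components coincide.

The point $y^*$ is regular for $P(\pi^*,\cdot)$. A vector in the kernel of the Jacobian gives a function $\sum_k(\alpha_k+\beta_ku)e^{a_k^*u}$ with a zero of order $2K$ at $u=0$. This function solves a linear differential equation of order $2K$ with constant coefficients. So it vanishes identically, and the vector is zero.

The fibre containing $y^*$ cannot consist of $y^*$ alone, since the degree would then be odd. The rest of this fibre is a nonempty compact set $Y$. Choose disjoint compact neighbourhoods $N^+$ of $y^*$ and $N^-$ of $Y$. Their boundaries do not meet the fibre.

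*Step 2: one axis.* Let $f=p^\varepsilon_{\pi^*,y^*}$ and $L(\pi,y)=\int f\log(f/p^\varepsilon_{\pi,y})$. For $y\in N^+\cup N^-$, write $p=p^\varepsilon_{\pi^*,y}$.

If $y$ is in the fibre, (3) and Taylor's formula give $|p-f|\le C\varepsilon^{2K+1}e^{-0.4x^2}$ for small $\varepsilon$. Also $p\ge C^{-1}e^{-0.6x^2}$. Hence
$$L(\pi^*,y)\le\int(p-f)^2/p=O(\varepsilon^{4K+2}).$$

For all $y\in N^+\cup N^-$ and $j\le2K$, the Cauchy–Schwarz inequality gives
$$\varepsilon^{2j}\big(P_j(\pi^*,y)-P_j(\pi^*,y^*)\big)^2\le C\int(\sqrt p-\sqrt f)^2\le C\,L(\pi^*,y).$$
So $L(\pi^*,\cdot)$ is at least a positive constant times $\varepsilon^{4K}$ on $\partial N^\pm$. For every sufficiently small $\varepsilon$, we conclude that
$$\min_{N^\pm}L(\pi,\cdot)<\min_{\partial N^\pm}L(\pi,\cdot) \tag{6}$$
at $\pi=\pi^*$.

Fix such an $\varepsilon$. By continuity, (6) holds for all $\pi$ in a closed ball $W$ around $\pi^*$ in the open simplex. Since the $\pi_k^*$ are distinct, we can take $W$ disjoint from its images under nontrivial permutations. By identifiability, $L>0$ on $W\times N^-$, and $L\ge\delta$ on $\partial W\times N^+$ for some $\delta>0$.

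*Step 3: all axes.* Let $r=\min_{N^-}L(\pi^*,\cdot)$ and $0<c<\delta/(\delta+r)$. For a set $S$ of at most $cD$ axes, define $\mathcal T_S$ by
$$\pi\in W,\qquad y_d\in N^-\ \ (d\in S),\qquad y_d\in N^+\ \ (d\notin S).$$
Maximizing $F$ means minimizing $\sum_dL(\pi,y_d)$. The minimum on $\mathcal T_S$ is at most $|S|r<(D-|S|)\delta$. So no minimizer has $\pi\in\partial W$. By (6), none has any $y_d$ on a boundary. Hence $\mathcal T_S$ is a trap.

There are at least $2^{\lfloor cD\rfloor}$ sets $S$. By the choice of $W$, their traps are disjoint even after relabelling. Only $\mathcal T_\emptyset$ contains a global maximum. □

**Proposition 6.** We use invariant boxes, a device that also appears in Jin et al. (2016). Put $\omega=\rho\pi_{\min}/4$. Consider an axis whose parameters lie in $\mathcal R_{d,\lambda}$, and suppose that all proportions are at least $\omega$. Renumber the true components so that $\lambda$ is the identity, and drop the index $d$.

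For $j\ne k$,
$$\tau_k\le\min\Big(1,\frac{\phi_{\theta_k}}{\omega\phi_{\theta_j}}\Big)\le\Big(\frac{\phi_{\theta_k}}{\omega\phi_{\theta_j}}\Big)^{1/4}.$$
Let $u=x-\mu_j^*$ and $v=x-\mu_k^*$. The bounds defining the box give $\tau_k\phi_j^*\le C\omega^{-1/4}e^{-(u^2+v^2)/32}$. As $u^2+v^2\ge\Delta^2/2$,
$$\int(1+u^2+v^2)\,\tau_k\phi_j^*\le C'\omega^{-1/4}e^{-\Delta^2/128},$$
with absolute constants.

Now
$$\tau_kf-\pi_k^*\phi_k^*=\sum_{j\ne k}\big(\pi_j^*\tau_k\phi_j^*-\pi_k^*\tau_j\phi_k^*\big),$$
and $2\le K\le1/\pi_{\min}$. If $C_0$ is large enough, then $\Delta>1$ and the integrals $\int(x-\mu_k^*)^i\tau_kf$, for $i=0,1,2$, are within $\pi_{\min}/100$ of $\pi_k^*$, $0$ and $\pi_k^*$ respectively. By Proposition A.3, their binned sample versions are within $\pi_{\min}/50$ of the same values, for large $n$ and fine grids.

In both the limiting and the binned case, and for both variance updates, we conclude:

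(∗) *the updated axis lies in the interior of the same box, and each of its posterior masses is at least $\pi_{\min}/2$.*

For the first claim, choose one permutation $\lambda_d$ for each axis. By (∗), the exact EM step for $F$ maps the compact set
$$\{\min_k\pi_k\ge\omega\}\times\prod_d\mathcal R_{d,\lambda_d}$$
into its interior. This step strictly increases $F$ whenever it moves the parameter, because the M-step has a unique maximizer. So no boundary point maximizes $F$ on the set, and the set is a trap. These $(K!)^D$ sets are disjoint.

For the second claim, fix two different permutations $\lambda$ and $\lambda'$. By Chernoff's bound, at least $\rho D/2$ axes start in their $\lambda$-box, except with probability at most $e^{-\rho D/8}$. At least one axis starts in its $\lambda'$-box, except with probability at most $e^{-\rho D}$.

Assume that both events occur. As long as all proportions are at least $\omega$, (∗) keeps these axes in their boxes. Each new proportion is then at least $(\rho/2)(\pi_{\min}/2)=\omega$, whatever happens on the other axes. By induction, these axes never leave their boxes. No relabelling can agree with both $\lambda$ and $\lambda'$, which proves the claim. □
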